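\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[title]{appendix}

\newcommand{\sample}{\mathscr{S}_\gamma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\tr}{^\intercal}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmax}{\operatorname*{arg\,max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Limit Laws of Minimum Hellinger Distance Estimators\\ under Arbitrary Survey Designs}
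\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum Hellinger distance estimator (MHDE) of Kepplinger and Vidyashankar fits a superpopulation model to a survey-weighted kernel density estimate. Their central limit theorem concerns Poisson--PPS and simple random sampling and requires $\sqrt n\,h^d\to\infty$. We ask of the design only that it estimates means of the design variables at some rate $r$, and we show: (i) up to $\op(r)$, the MHDE is a weighted mean plus a deterministic center that ignores all dependence between selections, so it is asymptotically Normal exactly when that mean is; (ii) our condition on the dependence between outcome and design variables, a moment of order $3/2$ of the conditional density, cannot be replaced by one of lower order; (iii) under Poisson--PPS no such condition is needed, and the limiting covariance differs in general from the one previously stated; and (iv) for bounded weights and $r=n^{-1/2}$, a correction that uses only the survey weights centers the limit at the true parameter of a correct model. All positive results hold in every dimension whenever $h\to0$ and $nh^d\to\infty$. Result (i) allows calibrated and unbounded weights and misspecified models.
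\end{abstract}

\section{Introduction}

Surveys select their units by stratification, clustering and unequal probability sampling, and the weights are then calibrated. For smooth estimators this complexity is handled by linearization: the estimator is asymptotically a weighted mean, whose limit law is known or can be studied for the design at hand. This paper establishes such a linearization for the minimum Hellinger distance estimator (MHDE), which combines robustness with efficiency in independent samples \citep{Beran}.

Kepplinger and Vidyashankar \citep{KV} introduced the MHDE for surveys, using a Horvitz--Thompson (HT) adjusted kernel density estimator (KDE). Their Theorem~3.11 asserts asymptotic normality under Poisson sampling with probability proportional to size (Poisson--PPS) and under simple random sampling (SRS). It assumes $\sqrt n\,h^d\to\infty$, along with smoothness and tail conditions on the true density. For a fixed finite table of counts, \citet{WKV} allow any design under which the weighted cell frequencies are asymptotically Normal. For independent continuous data, \citet{TB} found that the multivariate MHDE must be centered away from the true parameter, and \citet{Hooker} extended this to conditional models. Uniform limit theorems for HT empirical processes \citep{BLR,HW} concern fixed classes of functions and do not cover the square root of a KDE with shrinking bandwidth.

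The difficulty is that this square root has a bias driven by the variance of the KDE. The bias is typically of order $1/(nh^d)$ or larger, so it can exceed the standard error, and a design can change it without changing the limit law of any weighted mean. We find a condition under which no design can do so. For weights bounded above and away from zero it reads
\begin{equation}\label{eq:simple}
\int \frac{1}{g(y)^2}\Big(\int g(y\mid x)^{3/2}\,\nu(\mathrm dx)\Big)^2\dx y<\infty ,
\end{equation}
where $g$ is the density of the outcome, $g(\cdot\mid x)$ its density given the design variables, and $\nu$ their law. Under \eqref{eq:simple}, the MHDE inherits the limit law of one weighted mean under every design that estimates means at a common rate. With any smaller exponent this is false. To our knowledge, neither statement was known. The limit law of the mean itself has to remain an input, because even the first two orders of inclusion probabilities do not determine it \citep{Chen}.

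Section~\ref{sec:method} defines the estimator, its center and the bias correction. Section~\ref{sec:theory} states the results, and the appendices contain the proofs.

\subsection{Background}

For each $\gamma\in\mathbb N$, a finite sample $\sample$ of deterministic nominal size $n=n_\gamma\to\infty$ is drawn from a population. Unit $i$ has an outcome $Y_i\in\R^d$, a base weight $W_i\ge0$ and a \emph{design variable} $X_i$ in a measurable space $\mathcal X$. The design variable collects whatever links the units to each other and to the selection, such as size measures, strata, locations and latent cluster effects. It need not be observed, and the $X_i$ need not be independent. The base weight is the inverse inclusion probability, scaled to be of order one. Under PPS sampling with a size measure $Z$ of mean one, $W_i=1/Z_i$.

The analyst receives the outcomes and the final weights $\omega_i=c_\gamma\zeta_iW_i$. Here $c_\gamma>0$ is an irrelevant random scale and $\zeta_i\ge0$ is a random adjustment, for example from calibration. The superpopulation density of the outcome is $g$. It need not belong to the model $\{f_\theta:\theta\in\Theta\subseteq\R^p\}$.

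\subsection{Notation}

We write $s_\theta=\sqrt{f_\theta}$, use dots for derivatives in $\theta$, and let $\ip{\cdot}{\cdot}$ be the inner product of $L^2(\R^d)$. The target $\theta_0$ maximizes the affinity $\Gamma(\theta)=\ip{s_\theta}{\sqrt g}$. As in \citep{KV}, with $0/0=0$ throughout,
\[
\phi=\frac{\dot s_{\theta_0}}{2\sqrt g},\qquad
\boldsymbol\Sigma=\int\phi\phi\tr g,\qquad
\A=-\nabla^2\Gamma(\theta_0).
\]
The weighted mean of $\phi$ is
\[
\hat\phi_\gamma=\frac{\sum_i\omega_i\phi(Y_i)}{\sum_i\omega_i},
\]
where sums over $i$ run over $\sample$ unless stated otherwise. For the bandwidth $h=h_\gamma$ we put $K_h=h^{-d}K(\cdot/h)$ and $g_h=K_h*g$. The letter $P$ denotes a fixed law of $(X,Y,W)$, to be thought of as the law of a sampled unit, and $\nu$ is its $X$-marginal. We write $Pa$ for the expectation of $a$, $P[\,\cdot\mid X]$ for conditional expectation, and $P_\gamma a=n^{-1}\sum_i a(X_i,Y_i,W_i)$.

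\section{Methodology}\label{sec:method}

The estimator of \citep{KV} is
\[
\hat\theta_\gamma\in\argmax_{\theta\in\Theta}\ip{s_\theta}{\hat f_\gamma^{1/2}},\qquad
\hat f_\gamma(y)=\frac{\sum_i\omega_iK_h(y-Y_i)}{\sum_i\omega_i}.
\]
To describe its center, let the \emph{reference sample} $(Y_j^\circ,W_j^\circ)$ be a Poisson process whose intensity is $n$ times the $P$-law of $(Y,W)$. Define
\begin{equation}\label{eq:center}
m_\gamma(y)=\E\Big(\frac1n\sum_jW_j^\circ K_h(y-Y_j^\circ)\Big)^{1/2},\qquad
\theta_\gamma=\argmax_{\theta\in\Theta}\ip{s_\theta}{m_\gamma}.
\end{equation}
Neither joint inclusion probabilities nor the adjustments $\zeta_i$ enter \eqref{eq:center}.

The center does depend on the law of the weights given the outcome, which the model does not specify. Thinning removes this dependence. Fix $k=k_\gamma$. Given the data, let $B_i$ be independent Bernoulli variables with means $p_i=\min\{1,k\omega_i/\sum_j\omega_j\}$, and let $\E^*$ average over them. Let $(\xi_j)$ be a Poisson process with intensity $kf_\theta$. Put
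\[
\hat s_\gamma(y)=\E^*\Big(\frac1k\sum_iB_iK_h(y-Y_i)\Big)^{1/2},\qquad
s_{\theta,\gamma}(y)=\E\Big(\frac1k\sum_jK_h(y-\xi_j)\Big)^{1/2}.
\]
The \emph{corrected MHDE} $\tilde\theta_\gamma$ is a solution nearest to $\hat\theta_\gamma$ of
\begin{equation}\label{eq:corrected}
\Psi_\gamma(\theta):=\ip{\dot s_\theta}{\hat s_\gamma-s_{\theta,\gamma}}=0 .
\end{equation}
Estimators are chosen measurably and are defined arbitrarily when they do not exist. Subsampling to equal weights and averaging over the subsamples is the inverse sampling idea of \citet{HOS} and \citet{RSB}. Here only the weights are undone, and the dependence in the sample is left in place. Smoothing the model in the same way as the data goes back to \citet{BL}.

\subsection{A Note on Computation}

No simulation is needed. With $c_0=1/(2\sqrt\pi)$,
\begin{equation}\label{eq:root}
\sqrt z=c_0\int_0^\infty(1-e^{-tz})\,t^{-3/2}\dx t,\qquad z\ge0 .
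\end{equation}
Hence $\hat s_\gamma(y)$ is the integral \eqref{eq:root} with $e^{-tz}$ replaced by $\prod_i\{1-p_i(1-e^{-tK_h(y-Y_i)/k})\}$. For $s_{\theta,\gamma}(y)$, replace it by $\exp\{-k\int(1-e^{-tK_h(y-y')/k})f_\theta(y')\dx y'\}$.

\section{Theory}\label{sec:theory}

We first establish consistency and the linearization under a general design. We then specialize to PPS sampling, show that the dependence condition has the best exponent, and remove the bias.

\subsection{Consistency}

\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A:kernel} (Kernel and bandwidth). $K$ is a bounded probability density, $h\to0$ and $nh^d\to\infty$.

\item\label{A:super} (Superpopulation model). There is a $\sigma$-field $\mathscr D_\gamma$ that determines $\sample$ and its design variables. Given $\mathscr D_\gamma$, the sampled pairs $(Y_i,W_i)$ are independent, with laws $P(\,\cdot\mid X=X_i)$. Moreover, $P[W\1\{Y\in B\}]=\int_Bg$ for all Borel sets $B$.

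\item\label{A:design} (Design). Each $\nu$-null set almost surely contains no sampled $X_i$. For some deterministic $r=r_\gamma\to0$ with $r\ge n^{-1/2}$, and each fixed function $a$ on $\mathcal X$,
\[
P_\gamma a=\Op(1)\ \text{ if }a\in L^1(\nu),\qquad
P_\gamma a-Pa=\Op(r)\ \text{ if }a\in L^2(\nu).
\]

\item\label{A:weights} (Weights). The adjustments satisfy $n^{-1}\sum_iW_i(\zeta_i-1)^2=\Op(r^2)$. In addition, either
\begin{enumerate}[label=(\alph*)]
\item $W\le\bar v$ for a constant $\bar v\ge1$; or
\item $K$ has compact support, $PW^2<\infty$, and a measurable $\bar v:\R^d\to[1,\infty)$ satisfies $P[W^2K_h(y-Y)]\le\bar v(y)g_h(y)$ for all $y$ and $\gamma$.
\end{enumerate}

\item\label{A:dep} (Dependence). Either $\mathcal X$ is finite, or the measures $P[(1+W)\1\{Y\in\cdot\}\mid X=x]$ have jointly measurable densities $\kappa(y\mid x)$ and
\[
\chi(y):=\frac1{\underline g(y)}\int\kappa(y\mid x)^{3/2}\,\nu(\mathrm dx)\quad\text{belongs to }L^2(\R^d).
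\]
Here $\underline g$ is the density of $P[\min(W,1)\1\{Y\in\cdot\}]$, and $c/0=\infty$ for $c>0$.

\item\label{A:model} (Model smoothness and identifiability). The point $\theta_0$ is interior, and $\sup_{\|\theta-\theta_0\|\ge\varepsilon}\Gamma(\theta)<\Gamma(\theta_0)$ for all $\varepsilon>0$. The map $\theta\mapsto s_\theta\in L^2$ is twice continuously differentiable near $\theta_0$, and $\A$ is positive definite. The derivative $\dot s_{\theta_0}$ vanishes a.e.\ on $\{g=0\}$, lies in $L^2(\bar v\dx y)$, and is the limit of $\dot s_\theta$ in that space as $\theta\to\theta_0$.
\end{enumerate}

Assumption~\ref{A:super} holds for HT weights $W_i=w(X_i)$ if the population outcomes are independent given the design variables and the selection uses only the latter. Assumption~\ref{A:design} is the only restriction on how the selections depend on each other. It concerns one function at a time and involves no joint inclusion probabilities. For example, $n/b$ clusters of size $b=o(n)$ with i.i.d.\ cluster effects satisfy it with $r^2=b/n$.

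In \ref{A:weights} the $\zeta_i$ may depend on all the data. Linear calibration \citep{DS} has $\zeta_i=1+\hat\lambda\tr x_i$ for a covariate vector $x_i$, and it qualifies when $\hat\lambda=\Op(r)$ and $n^{-1}\sum_iW_i\|x_i\|^2=\Op(1)$. Under PPS, a constant $\bar v$ works in (b) if $\E[1/Z\mid Y]$ is bounded. For constant $\bar v$, the two weighted conditions in \ref{A:model} are automatic.

Assumption~\ref{A:dep} reduces to \eqref{eq:simple} for weights bounded above and away from zero. It also covers a lognormal size measure joined to a scalar $Y$ by a Gaussian copula with any correlation $|\varrho|<1$. In that case Cauchy--Schwarz gives $\chi^2/g\le C\exp\{C|u|+\varrho^2u^2/(1+\varrho^2)\}$, where $u$ is the Normal score of $y$, and this is integrable because $\varrho^2/(1+\varrho^2)<1/2$.

\begin{proposition}[Consistency]\label{prop:cons}
Under \ref{A:kernel}--\ref{A:dep}, $\|\hat f_\gamma-g\|_1\to0$ in probability and $\|m_\gamma-\sqrt g\|_2\to0$. If \ref{A:model} also holds, then $\theta_\gamma$ exists and is unique for large $\gamma$, $\theta_\gamma\to\theta_0$, and $\hat\theta_\gamma\to\theta_0$ in probability.
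\end{proposition}

The proof is in Appendix~\ref{app:cons}.

\subsection{Asymptotic normality}

\begin{theorem}[Linearization under an arbitrary design]\label{thm:main}
Under \ref{A:kernel}--\ref{A:model}, $\hat\phi_\gamma=\Op(r)$ and
\begin{equation}\label{eq:main}
\hat\theta_\gamma-\theta_\gamma=\A^{-1}\hat\phi_\gamma+\op(r).
\end{equation}
In particular, for any covariance matrix $\mathbf V$,
\[
r^{-1}(\hat\theta_\gamma-\theta_\gamma)\Rightarrow N_p(0,\A^{-1}\mathbf V\A^{-1})
\quad\text{if and only if}\quad
r^{-1}\hat\phi_\gamma\Rightarrow N_p(0,\mathbf V).
\]
The expansion \eqref{eq:main} holds with $\theta_0$ in place of $\theta_\gamma$ if and only if $\ip{\dot s_{\theta_0}}{m_\gamma}=o(r)$. Moreover,
\begin{equation}\label{eq:bias}
\|\ip{\dot s_{\theta_0}}{m_\gamma}\|\le\|\ip{\dot s_{\theta_0}}{\sqrt{g_h}}\|
+\int\|\dot s_{\theta_0}\|\min\Big\{\sqrt{g_h},\frac{\|K\|_\infty\bar v}{2nh^d\sqrt{g_h}}\Big\}.
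\end{equation}
\end{theorem}

The theorem rests on the following expansion, which does not involve the parametric model. Write $\tilde T(y)=n^{-1}\sum_i\zeta_iW_iK_h(y-Y_i)$.

\begin{proposition}[Linearization of the root density]\label{prop:lin}
Assume \ref{A:kernel}--\ref{A:dep}. Let deterministic functions $b_\gamma$ converge to $b$ in $L^2(\bar v\dx y)$, where $b=0$ a.e.\ on $\{g=0\}$. Put $\varphi=b/(2\sqrt g)$. Then
\[
\ip{b_\gamma}{\tilde T^{1/2}-m_\gamma}=\frac1n\sum_i\zeta_iW_i\varphi(Y_i)-\int\varphi g+\op(r).
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:clt}.

\begin{remark}[Proof technique]
The proof in \citep{KV} conditions on the population. We condition on the selection, which makes the outcomes independent under every design. Their fluctuation is handled by the Efron--Stein inequality, a standard tool for kernel estimates \citep{Devroye}. The main step concerns the conditional mean of the root density, which still depends on the selection. By \eqref{eq:root}, it is close to a mixture of exponentials of \emph{linear} statistics of the design variables, and \ref{A:design} controls these.
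\end{remark}

\begin{remark}[The bandwidth condition of \citep{KV}]
If $\int\|\dot s_{\theta_0}\|\bar v/\sqrt{g_h}$ stays bounded, the last term of \eqref{eq:bias} is $O(1/(nh^d))$. The condition $\sqrt n\,h^d\to\infty$ then makes this part of the bias negligible. It plays no role in the fluctuation.
\end{remark}

\subsection{PPS designs}

Consider the setting of \citep{KV}. The population consists of $N\ge n$ i.i.d.\ pairs $(Y_i,Z_i)$ with $Y_i\sim g$ and $Z_i>0$. We assume $\E Z=1$, and we put $\alpha_\gamma=n/N$. The selection depends only on the size measures. It has inclusion indicators $\delta_i$ and inclusion probabilities $\pi_i=nZ_i/\sum_{j\le N}Z_j$ whenever these are all at most one. To exclude certainty units, suppose that
\begin{equation}\label{eq:certainty}
n\,\E[Z\1\{\alpha_\gamma Z>1-\varepsilon\}]\to0\quad\text{for some }\varepsilon\in(0,1).
\end{equation}
We take $W=1/Z$ and let $P$ be the size-biased law, $Pa=\E[Za]$.

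\begin{corollary}[PPS sampling]\label{cor:pps}
Assume \eqref{eq:certainty}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\Var(\sum_{i\le N}\delta_ia_i\mid Z_1,\dots,Z_N)\le D_\gamma\sum_{i\le N}\pi_ia_i^2$ for all real $a_i$, with constants $1\le D_\gamma=o(n)$. Then \ref{A:super} and \ref{A:design} hold with $X=Z$ and $r^2=D_\gamma/n$. Every fixed-size design with joint inclusion probabilities $\pi_{ij}\le\pi_i\pi_j$, $i\ne j$, qualifies with $D_\gamma=2$.
\item Under Poisson--PPS with $\omega_i=1/\pi_i$, assume only \ref{A:kernel}, \ref{A:weights} and \ref{A:model}. Then the conclusions of Theorem~\ref{thm:main} hold with $r=n^{-1/2}$, and
\[
\sqrt n(\hat\theta_\gamma-\theta_\gamma)\Rightarrow N_p\big(0,\ \A^{-1}\,\E[\phi(Y)\phi(Y)\tr/Z]\,\A^{-1}\big).
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:pps}.

\begin{remark}[Comparison with Theorem 3.11 of \citep{KV}]
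If $\alpha_\gamma\to\alpha$, the covariance stated there has middle factor $(\E[1/Z]-\alpha)\boldsymbol\Sigma$ on the $\sqrt n$ scale. This omits the superpopulation variance $\alpha\boldsymbol\Sigma$ and the covariance between $1/Z$ and $\phi\phi\tr$. Similarly, an SRS from an i.i.d.\ population is i.i.d., so Theorem~\ref{thm:main} with constant $X$ gives $\A^{-1}\boldsymbol\Sigma\A^{-1}$ without a finite-population correction.

We also drop their Assumption A10, which requires $(K_h^2*g)/g$ to be integrable outside a compact set. For symmetric $K$ and positive $g$ that integral is infinite, as one sees by symmetrizing and using $g(x)/g(y)+g(y)/g(x)\ge2$.
\end{remark}

\subsection{Sharpness of the dependence condition}

With a smaller exponent in \ref{A:dep}, Theorem~\ref{thm:main} fails, and no other choice of center repairs it.

\begin{theorem}[The exponent $3/2$ is critical]\label{thm:sharp}
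Let $1<q<3/2$, let $d=1$, and let $K$ be a bounded density supported in $[-1,1]$. There are a correctly specified model, a bandwidth sequence and a design with $W\equiv\zeta_i\equiv1$ that satisfy \ref{A:kernel}--\ref{A:weights} and \ref{A:model} with $r=n^{-1/2}$, such that:
\begin{enumerate}[label=(\roman*)]
\item $g$ is uniform on a bounded set and $\sup_y\int g(y\mid x)^q\,\nu(\mathrm dx)<\infty$;
\item $\sqrt n(P_\gamma a-Pa)$ is asymptotically Normal for every $a\in L^2(P)$;
\item there is no deterministic sequence $\vartheta_\gamma$ with $\sqrt n(\hat\theta_\gamma-\vartheta_\gamma)=\Op(1)$.
\end{enumerate}
\end{theorem}

The construction is given in Appendix~\ref{app:sharp}.

\subsection{Bias correction}

\begin{theorem}[Centering at the true parameter]\label{thm:corr}
Assume \ref{A:kernel}--\ref{A:model} with case (a) of \ref{A:weights}, $r=n^{-1/2}$ and $\max_i|\zeta_i-1|=\op(1)$. Let $k=n/w_*$ for a constant $w_*>\bar v$. Then \eqref{eq:corrected} has a solution with probability tending to one, and $\tilde\theta_\gamma\to\theta_0$ in probability. If $g=f_{\theta_0}$, then
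\[
\tilde\theta_\gamma-\theta_0=\mathbf I^{-1}\,\frac{\sum_i\omega_iu(Y_i)}{\sum_i\omega_i}+\op(n^{-1/2}),
\]
where $u=2\dot s_{\theta_0}/s_{\theta_0}$ is the score and $\mathbf I=\int uu\tr g$ is the Fisher information.
\end{theorem}

The proof is in Appendix~\ref{app:corr}.

\begin{remark}
This is the usual expansion of the survey-weighted maximum likelihood estimator. It holds here in every dimension, with no undersmoothing and no smoothness of $f_\theta$ in $y$. Under misspecification, $\tilde\theta_\gamma$ still estimates the Hellinger projection $\theta_0$, the functional whose robustness is studied in \citep{Beran,KV}.
\end{remark}

\section{Discussion}

Under a moment condition of order $3/2$ on the conditional density of the outcome, the limit theory of the MHDE under a complex design reduces to that of a single weighted mean. Clustering, fixed sample sizes and calibration change the variance of that mean, but they do not move the center. Under any moment condition of lower order, they can move it by more than the standard error.

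Some cases remain open. The bias correction is proved for bounded weights, root-$n$ designs and a correct model. All bandwidths are deterministic. We have not treated variance estimation under misspecification, where $\phi$ depends on $g$, or the finite-sample performance of the corrected estimator.

\begin{appendices}

\section{Proof of Consistency}\label{app:cons}

We write $\E'$ and $\Var'$ for moments given $\mathscr D_\gamma$, and
\[
\tau_i(y)=W_iK_h(y-Y_i)/n,\qquad T=\sum_i\tau_i .
\]
Constants $C$ may change from line to line, and subscripts show their dependence on truncation levels. We use two standard results.
\begin{itemize}
\item The Efron--Stein inequality \citep[Theorem 3.1]{BLM}: if $F$ is a square-integrable function of independent variables and $F_i$ does not depend on the $i$th one, then $\Var F\le\sum_i\E(F-F_i)^2$.
\item The Mecke equation \citep[Theorem 4.1]{LP}: for a Poisson process $\eta$ with intensity $\Lambda$ and $F\ge0$, $\E\sum_{\xi\in\eta}F(\xi,\eta-\delta_\xi)=\int\E F(\xi,\eta)\,\Lambda(\mathrm d\xi)$.
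\end{itemize}

\subsection{Technical Lemmas}

\begin{lemma}[Uniform design bounds]\label{lem:design}
Assume \ref{A:super} and \ref{A:design}. Let $\mu$ be a $\sigma$-finite Borel measure on a Euclidean space. Let $a$ and $a_z$ be $\nu$-integrable functions on $\mathcal X$, with $a_z(x)$ jointly measurable. All of these are deterministic but may depend on $\gamma$. Put $D_z=(P_\gamma-P)a_z$.
\begin{enumerate}[label=(\roman*)]
\item If $a\ge0$, then $P_\gamma a=\Op(Pa)$.
\item $\int D_z^2\dx\mu=\Op(r^2\int Pa_z^2\dx\mu)$.
\item If $a_z\ge0$, then $\int\min(D_z^2,|D_z|)\dx\mu=\Op(\int P\min(r^2a_z^2,a_z)\dx\mu)$.
\item For functions of $(X,Y,W)$, (i) and (ii) hold with $\E'$ applied to their left sides.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with the uniform boundedness argument. The linear map $a\mapsto L_\gamma a=(P_\gamma-P)a/r$ is continuous from $L^2(\nu)$ to convergence in probability. Indeed, convergent sequences have $\nu$-a.e.\ convergent subsequences, and the sample is finite and avoids null sets. For $\varepsilon>0$, the sets $\{a:\sup_\gamma\Pr(|L_\gamma a|>j)\le\varepsilon/2\}$, $j\in\mathbb N$, are therefore closed. They cover $L^2(\nu)$, so by Baire's theorem one contains a ball. Taking differences gives a constant $C_\varepsilon$ with
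\begin{equation}\label{eq:BS}
\Pr\big(|L_\gamma a|>C_\varepsilon\|a\|_{L^2(\nu)}\big)\le\varepsilon\qquad\text{for all }a\text{ and }\gamma .
\end{equation}
The same argument for $P_\gamma$ on $L^1(\nu)$ proves (i).

For (ii) we use Gaussian randomization, as in the proof of Sazonov's theorem \citep{Sazonov}. Suppose $\sigma^2=\int Pa_z^2\dx\mu<\infty$. Expand $a_z(x)=\sum_je_j(z)a_j(x)$ in an orthonormal basis of $L^2(\mu)$. Then $\sum_jPa_j^2=\sigma^2$ and $\int D_z^2\dx\mu=r^2\sum_j(L_\gamma a_j)^2$. Let $G=\sum_{j\le J}\xi_ja_j$, with standard Normal $\xi_j$ independent of each other and of the sample. By Markov's inequality and \eqref{eq:BS}, $\Pr(|L_\gamma G|>C_\varepsilon\sigma/\sqrt\varepsilon)\le2\varepsilon$. Given the sample, $L_\gamma G$ is centered Normal with variance $\sum_{j\le J}(L_\gamma a_j)^2$, and its square exceeds this variance, when positive, with probability above $1/4$. Hence
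\[
\Pr\Big(\sum_{j\le J}(L_\gamma a_j)^2>C_\varepsilon^2\sigma^2/\varepsilon\Big)\le8\varepsilon .
\]
Let $J\to\infty$.

For (iii), split $a_z$ according to whether $a_z\le r^{-2}$. This gives $D_z=D_z'+D_z''$ with $\min(D_z^2,|D_z|)\le4(D_z')^2+2|D_z''|$. Apply (ii) to the first part and (i) to the second.

For (iv), note that $\E'P_\gamma a=P_\gamma P[a\mid X]$ and $\Var'(P_\gamma a_z)\le n^{-1}P_\gamma P[a_z^2\mid X]$. Now use (i), (ii), Jensen's inequality and $1/n\le r^2$.
\end{proof}

Because the functions may depend on $\gamma$, truncation levels in these bounds may grow slowly with $\gamma$. For the reference sample, (iv) holds with ordinary expectations and $r^2=1/n$, by the formulas for the mean and variance of a Poisson sum.

\begin{lemma}[Poisson derivative]\label{lem:poisson}
Let $\lambda>0$ and $\beta_{y,t}(y')=\lambda(1-e^{-tK_h(y-y')/\lambda})$. For $s,e\in L^2$ with $s\ge0$, the integral
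\[
\mathcal A_se(y)=2c_0\int_0^\infty\exp\Big(-\int\beta_{y,t}s^2\Big)\Big(\int\beta_{y,t}\,se\Big)t^{-3/2}\dx t
\]
converges absolutely, and $|\mathcal A_se|\le2(K_h*e^2)^{1/2}$. In particular, $\|\mathcal A_se\|_2\le2\|e\|_2$.
\end{lemma}

\begin{proof}
Let $(\xi_j)$ be a Poisson process with intensity $\lambda s^2$. Put $t_j=K_h(y-\xi_j)/\lambda$, $S=\sum_jt_j$ and $d_j=\sqrt S-\sqrt{S-t_j}\le t_j/\sqrt S$. Write $e=\psi s$ on $\{s>0\}$, and suppose first that $e\ge0$. Since $\E e^{-tS}=\exp(-\int\beta_{y,t}s^2)$, formula \eqref{eq:root} and the Mecke equation give
\begin{equation}\label{eq:mecke}
\mathcal A_se(y)=2\,\E\sum_j\psi(\xi_j)d_j .
\end{equation}
By Cauchy--Schwarz, the sum is at most $(\sum_j\psi(\xi_j)^2t_j)^{1/2}$. Its expectation is at most $(K_h*e^2)^{1/2}(y)$ by Jensen's inequality. For general $e$, use $|\mathcal A_se|\le\mathcal A_s|e|$; then \eqref{eq:mecke} holds by linearity.
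\end{proof}

\begin{lemma}[Change of selection probabilities]\label{lem:contig}
Let $\Pr_p$ be the law of independent Bernoulli variables with means $p_i$. If all $p_i^0\in(0,1)$, then every event $E$ satisfies
\[
\Pr_p(E)^2\le\Pr_{p^0}(E)\exp\Big\{\sum_i\frac{(p_i-p_i^0)^2}{p_i^0(1-p_i^0)}\Big\}.
\]
\end{lemma}

\begin{proof}
The likelihood ratio has second moment $\prod_i\{1+(p_i-p_i^0)^2/(p_i^0(1-p_i^0))\}$ under $\Pr_{p^0}$. Apply Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cons}}

\paragraph*{The density estimate.}
The only consequence of \ref{A:dep} used here is that $P[W\1\{Y\in\cdot\}\mid X=x]$ has a density $g_x$ for $\nu$-a.e.\ $x$. We have $\E'T=K_h*\bar g$ with $\bar g(y)=P_\gamma g_X(y)$, while $g(y)=Pg_X(y)$. Split $g_x(y)$ according to whether $\max\{g_x(y),\|y\|\}\le M$. By Lemma~\ref{lem:design}(i)--(ii), $\|\bar g-g\|_1=\Op(C_Mr+\varepsilon_M)$, where $\varepsilon_M\to0$ as $M\to\infty$. Since $\|g_h-g\|_1\to0$, we get $\|\E'T-g\|_1=\op(1)$.

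Let $T_M$ be the sum of the $\tau_i$ with $W_i\le M$. Then $\E'\|T-T_M\|_1=\Op(P[W\1\{W>M\}])$. Also $\Var'T_M\le\eta\,\E'T$ with $\eta=M\|K\|_\infty/(nh^d)$. The function $z\mapsto\min(2z,\sqrt{\eta z})$ is 2-Lipschitz, so
\[
\E'\|T_M-\E'T_M\|_1\le\int\min\{2\E'T,(\eta\,\E'T)^{1/2}\}
\le2\|\E'T-g\|_1+\int\min(2g,\sqrt{\eta g}).
\]
Letting $M\to\infty$ slowly and using dominated convergence, we obtain
\begin{equation}\label{eq:L1}
\E'\|\sqrt T-\sqrt g\|_2^2\le\E'\|T-g\|_1=\op(1).
\end{equation}
The same argument with $\bar g=g$ proves \eqref{eq:L1} for the reference sample, with ordinary expectations. Jensen's inequality then gives $\|m_\gamma-\sqrt g\|_2\to0$.

For each $y$, the triangle inequality in $\ell^2$ gives $(\tilde T^{1/2}-T^{1/2})^2\le\sum_i(\sqrt{\zeta_i}-1)^2\tau_i$. Therefore
\begin{equation}\label{eq:calib}
\|\tilde T^{1/2}-T^{1/2}\|_2^2\le\frac1n\sum_iW_i(\zeta_i-1)^2=\Op(r^2).
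\end{equation}
Thus $\tilde T^{1/2}\to\sqrt g$ in $L^2$, and $\hat f_\gamma=\tilde T/\int\tilde T\to g$ in $L^1$, both in probability.

\paragraph*{The maximizers.}
For $m\in L^2$ we have $\sup_\theta|\ip{s_\theta}{m}-\Gamma(\theta)|\le\|m-\sqrt g\|_2$. Near $\theta_0$, the Hessians of the two functions differ by at most $C\|m-\sqrt g\|_2$. Fix a small closed ball around $\theta_0$, and let $m$ be close enough to $\sqrt g$. By \ref{A:model}, $\ip{s_\theta}{m}$ is strictly concave on the ball, and its value at $\theta_0$ exceeds its supremum off the open ball. So it has a unique global maximizer, which lies in the open ball. Apply this to $m=m_\gamma$ and $m=\tilde T^{1/2}$. \qed

\section{Proof of the CLT}\label{app:clt}

We use the notation of Proposition~\ref{prop:lin}. In both cases of \ref{A:weights}, $P[W^2K_h(y-Y)]\le\bar vg_h$. Letting $h\to0$ shows that the finite measure $P[W^2\1\{Y\in\cdot\}]$ has a density bounded by $\bar vg$. Consequently
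\begin{equation}\label{eq:moments}
P[W^2\varphi(Y)^2]\le\tfrac14\int b^2\bar v<\infty,\qquad
h^dP[W^2K_h(y-Y)^2]\le\|K\|_\infty\bar v(y)g_h(y).
\end{equation}

\subsection{The effect of one unit}

\begin{lemma}[Deleting one unit]\label{lem:delete}
Let
\[
\mathcal E=\sum_i\Big\{\ip{b_\gamma}{\sqrt T-\sqrt{T-\tau_i}}-W_i\varphi(Y_i)/n\Big\}^2 .
\]
Then $\E'\mathcal E=\op(r^2)$. For the reference sample, $\E\mathcal E=o(1/n)$.
\end{lemma}

\begin{proof}
The only stochastic inputs are Lemma~\ref{lem:design}(iv) and \eqref{eq:L1}, so one argument proves both claims. Put
\[
\rho_i=(\sqrt T+\sqrt{T-\tau_i})^{-1}\le T^{-1/2},\qquad \rho=(2\sqrt{g_h})^{-1},
\]
so that $\sqrt T-\sqrt{T-\tau_i}=\tau_i\rho_i$. Almost surely, $T=0$ a.e.\ on $\{g_h=0\}$.

\paragraph*{A uniform bound.}
For deterministic functions $e=e_\gamma$ we claim
\begin{equation}\label{eq:unif}
\E'\sum_i\Big(\int|e|\tau_i\rho_i\Big)^2=\Op\Big(r^2\int e^2\bar v\Big).
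\end{equation}
In case (a), Cauchy--Schwarz bounds the $i$th term by $(W_i/n)\int e^2\tau_i/T$, and summation proves the claim. In case (b), $\tau_i$ is supported on a set of measure at most $Ch^d$. Hence, for $I\subseteq\sample$ and $0<\varepsilon\le1/2$,
\begin{equation}\label{eq:heavy}
\sum_{i\in I}\Big(\int|e|\tau_i\rho_i\Big)^2\le Ch^d\int e^2\,\frac{\sum_I\tau_i^2}{T}
\le Ch^d\int\frac{e^2}{g_h}\Big\{\frac1\varepsilon\sum_I\tau_i^2+4\varepsilon(T-g_h)^2\Big\}.
\end{equation}
The second inequality is clear where $T\ge\varepsilon g_h$. Elsewhere, $\sum_I\tau_i^2/T\le T<\varepsilon g_h$ and $|T-g_h|\ge g_h/2$. Now $\sum_i\tau_i^2=n^{-1}P_\gamma[W^2K_h(y-Y)^2]$ and $T-g_h=(P_\gamma-P)[WK_h(y-Y)]$. So Lemma~\ref{lem:design}(iv) and \eqref{eq:moments} give \eqref{eq:unif}.

\paragraph*{Decomposition.}
Let $B_M=\{|b|\le M,\ g\ge1/M\}$, a set of measure at most $M$, and let $B=B_M\cap\{g_h\ge1/(2M)\}$. Put $\psi(y')=\int_Bb(y)\rho(y)K_h(y-y')\dx y$. The $i$th bracket in $\mathcal E$ equals
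\[
\underbrace{\int(b_\gamma-b\1_B)\tau_i\rho_i}_{\Delta_{1i}}
+\underbrace{\int_Bb\,\tau_i(\rho_i-\rho)}_{\Delta_{2i}}
+\underbrace{\frac{W_i}n(\psi-\varphi)(Y_i)}_{\Delta_{3i}} .
\]
By \eqref{eq:unif} and Lemma~\ref{lem:design}(iv),
\[
\E'\sum_i(\Delta_{1i}^2+\Delta_{3i}^2)=\Op\Big(r^2\int(b_\gamma-b\1_B)^2\bar v+r^2P[W^2(\psi-\varphi)^2(Y)]\Big).
\]
For fixed $M$, $b\rho\1_B$ converges to $\varphi\1_{B_M}$ boundedly and in $L^1$, and hence so does $\psi$. The two factors of $r^2$ therefore tend to $\int_{B_M^c}b^2\bar v$ and $P[W^2\varphi(Y)^2\1\{Y\notin B_M\}]$. Both limits vanish as $M\to\infty$, because $b=0$ on $\{g=0\}$.

\paragraph*{Units with $W_i\le M'$.}
We have
\[
|\rho_i-\rho|=\rho_i\rho\,\big|2\sqrt{g_h}-\sqrt T-\sqrt{T-\tau_i}\big|
\le T^{-1/2}\rho\,\big(2|\sqrt T-\sqrt{g_h}|+\sqrt{\tau_i}\big).
\]
Also $\Delta_{2i}^2\le(M'/n)\int_Bb^2\tau_i(\rho_i-\rho)^2$ and $\tau_i\le M'\|K\|_\infty/(nh^d)$. Thus
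\[
\E'\sum_{W_i\le M'}\Delta_{2i}^2\le\frac{C_{M,M'}}n\Big(\E'\|T-g_h\|_1+\frac1{nh^d}\Big)=\op(r^2)
\]
for fixed $M$ and $M'$. In case (a), this covers all units once $M'\ge\bar v$.

\paragraph*{Units with $W_i>M'$.}
In case (b), use $\Delta_{2i}^2\le2(\int_B|b|\tau_i\rho_i)^2+C_MW_i^2/n^2$. Apply \eqref{eq:heavy} with $e=b\1_B$, and note that $h^d\int\tau_i^2\le\|K\|_\infty W_i^2/n^2$. This gives
\[
\E'\sum_{W_i>M'}\Delta_{2i}^2=\Op\Big(r^2\Big\{\frac{C_M}\varepsilon P[W^2\1\{W>M'\}]+\varepsilon\int b^2\bar v\Big\}\Big).
\]
All factors of $r^2$ above vanish if we let $\gamma\to\infty$, then $M'\to\infty$, and then $\varepsilon\to0$ and $M\to\infty$. Letting these parameters move slowly with $\gamma$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lin}}

\paragraph*{Fluctuation of the outcomes.}
Let $F=\ip{b_\gamma}{\sqrt T}-P_\gamma[W\varphi]$, and let $F_i$ be the same quantity without unit $i$. The Efron--Stein inequality and Lemma~\ref{lem:delete} give $\Var'F\le\E'\mathcal E=\op(r^2)$. Hence
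\begin{equation}\label{eq:step1}
F=\E'F+\op(r).
\end{equation}

\paragraph*{Laplace representation of the conditional mean.}
For $y\in\R^d$ and $t>0$, both suppressed in the notation, define
\[
\ell(x)=nP[1-e^{-tWK_h(y-Y)/n}\mid X=x],\qquad L=P\ell,\qquad \hat L=P_\gamma\ell .
\]
Put $z_i=\ell(X_i)/n\in[0,1]$, so that $\hat L=\sum_iz_i$. Then $\E'e^{-tT(y)}=\prod_i(1-z_i)$. For the reference sample, the Laplace transform is $e^{-L}$. By \eqref{eq:root},
\begin{equation}\label{eq:laplace}
\E'\sqrt{T(y)}-m_\gamma(y)=c_0\int_0^\infty\big\{e^{-L}(\hat L-L)-R\big\}t^{-3/2}\dx t,
\end{equation}
where $R=\prod_i(1-z_i)-e^{-L}+e^{-L}(\hat L-L)$.

\paragraph*{The linear term.}
Let $T^\circ$ be the version of $T$ for the reference sample, and set
\[
\Xi(y',w)=n\,\E\ip{b_\gamma}{\{T^\circ+wK_h(\cdot-y')/n\}^{1/2}-(T^\circ)^{1/2}}.
\]
With $|b_\gamma|$ in place of $b_\gamma$, this is at most $\sqrt{nw}\,\|b_\gamma\|_2$, which justifies Fubini's theorem. The linear term of \eqref{eq:laplace}, integrated against $b_\gamma$, therefore equals $(P_\gamma-P)P[\Xi(Y,W)\mid X]$. The Mecke equation and Jensen's inequality show that the reference sample satisfies
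\[
P(\Xi-W\varphi)^2\le n\,\E\mathcal E=o(1).
\]
By Lemma~\ref{lem:design}(ii), the integrated linear term is
\begin{equation}\label{eq:linear}
(P_\gamma-P)P[W\varphi\mid X]+\op(r)=\E'P_\gamma[W\varphi]-\int\varphi g+\op(r).
\end{equation}

\paragraph*{A pointwise bound for the remainder.}
Let $\tilde\ell=\ell/(1+L)$ and $D=(P_\gamma-P)\tilde\ell$. We claim that, for an absolute constant $C$,
\begin{equation}\label{eq:R}
|R|\le C\big\{\min(D^2,|D|)+n^{-1}P_\gamma\tilde\ell^{\,2}\big\}.
\end{equation}
If $L>1$ and $\hat L<L/2$, then $|D|\ge1/4$ and $|R|\le2$, so \eqref{eq:R} holds. Otherwise $e^{-\min(L,\hat L)}\le C(1+L)^{-2}$. Taylor's formula then gives
\[
|e^{-\hat L}-e^{-L}+e^{-L}(\hat L-L)|\le C\min(D^2,|D|).
\]
Telescoping the product gives
\[
0\le e^{-\hat L}-\prod_i(1-z_i)\le\sum_i\frac{z_i^2}2\,e^{-\hat L+z_i}\le\frac Cn P_\gamma\tilde\ell^{\,2}.
\]
This proves \eqref{eq:R}.

Since $\tilde\ell\le n$, we have $\tilde\ell^{\,2}/n\le\min(r^2\tilde\ell^{\,2},\tilde\ell)$. Apply Lemma~\ref{lem:design}(i) and (iii) with $\mathrm d\mu=|b_\gamma(y)|t^{-3/2}\dx y\dx t$. We obtain
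\begin{equation}\label{eq:J}
\int|R|\dx\mu=\Op(J_\gamma),\qquad J_\gamma=\int P\min(r^2\tilde\ell^{\,2},\tilde\ell)\dx\mu .
\end{equation}
The quantity $J_\gamma$ is deterministic. We show that it is $o(r)$.

\paragraph*{The role of the exponent $3/2$.}
Suppose the second alternative of \ref{A:dep} holds. Let $\beta=\beta_{y,t}$ be as in Lemma~\ref{lem:poisson} with $\lambda=n$. By concavity,
\[
\min(w,1)(1-e^{-z})\le1-e^{-wz}\le(1+w)(1-e^{-z}),\qquad w,z\ge0 .
\]
Hence $\ell(x)\le\int\beta\,\kappa(\cdot\mid x)$ and $\underline L:=\int\beta\underline g\le L\le tg_h(y)$. Let $\kappa_M=\kappa\1\{\kappa>M\underline g\}$, and define $\chi_M$ from $\kappa_M$ as in \ref{A:dep}. That assumption forces $\kappa=0$ a.e.\ where $\underline g=0$, so $\|\chi_M\|_2\to0$ by dominated convergence. Since $\kappa\le M\underline g+\kappa_M$,
\[
\tilde\ell\le M\min(1,tg_h)+\ell_M,\qquad \ell_M(x)=\frac{\int\beta\,\kappa_M(\cdot\mid x)}{1+\underline L}.
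\]
As $\min(r^2z^2,z)\le rz^{3/2}$, it follows that
\begin{equation}\label{eq:split}
\min(r^2\tilde\ell^{\,2},\tilde\ell)\le4r^2M^2\min(1,tg_h)^2+3r\,\ell_M^{3/2}.
\end{equation}
For the first term, $\int_0^\infty\min(1,tg_h)^2t^{-3/2}\dx t=\frac83\sqrt{g_h}$. For the second, H\"older's inequality gives $(\int\beta\kappa_M)^{3/2}\le\underline L^{1/2}\int\beta\,\kappa_M^{3/2}\underline g^{-1/2}$. Therefore
\[
P\ell_M^{3/2}\le\frac{\int\beta\,\underline g^{1/2}\chi_M}{1+\underline L}
=\int_0^\infty e^{-\sigma}e^{-\sigma\underline L}\Big(\int\beta\,\underline g^{1/2}\chi_M\Big)\dx\sigma .
\]
Lemma~\ref{lem:poisson} with $s=(\sigma\underline g)^{1/2}$ and $e=\chi_M$ now yields
\[
c_0\int_0^\infty P\ell_M^{3/2}\,t^{-3/2}\dx t\le(K_h*\chi_M^2)^{1/2}(y)\int_0^\infty e^{-\sigma}\sigma^{-1/2}\dx\sigma .
\]
Integrating against $|b_\gamma|$ and using Cauchy--Schwarz, we find
\[
J_\gamma\le C\|b_\gamma\|_2\big(r^2M^2+r\|\chi_M\|_2\big).
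\]
As $M$ is arbitrary, $J_\gamma=o(r)$.

If $\mathcal X$ is finite, discard its $\nu$-null points. Then $\ell\le ML$ with $M=1/\min_x\nu\{x\}$. So \eqref{eq:split} holds with $\ell_M=0$, and $J_\gamma=O(r^2)$.

In both cases, \eqref{eq:step1}, \eqref{eq:laplace}, \eqref{eq:linear} and \eqref{eq:J} give
\begin{equation}\label{eq:base}
\ip{b_\gamma}{\sqrt T-m_\gamma}=P_\gamma[W\varphi]-\int\varphi g+\op(r).
\end{equation}

\paragraph*{Adjusted weights.}
Let $\psi$ be continuous with compact support, and put $\psi_h(y')=\int\psi(y)K_h(y-y')\dx y$. Then $\psi_h\to\psi$ uniformly, and
\begin{multline*}
\ip{b_\gamma}{\tilde T^{1/2}-T^{1/2}}-\frac1n\sum_i(\zeta_i-1)W_i\varphi(Y_i)\\
=\ip{b_\gamma-\psi(\tilde T^{1/2}+T^{1/2})}{\tilde T^{1/2}-T^{1/2}}
+\frac1n\sum_i(\zeta_i-1)W_i(\psi_h-\varphi)(Y_i).
\end{multline*}
Apply Cauchy--Schwarz to both terms, and use \eqref{eq:L1}, \eqref{eq:calib} and Lemma~\ref{lem:design}(iv). The right side is $\Op(r\|\psi-\varphi\|_{L^2(g)})+\op(r)$. Let $\psi$ approach $\varphi$ slowly in $L^2(g)$, and add \eqref{eq:base}. \qed

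\subsection{Proof of Theorem~\ref{thm:main}}

We have $\int\phi g=\frac12\nabla\Gamma(\theta_0)=0$. By Lemma~\ref{lem:design}(iv), \eqref{eq:moments}, \ref{A:weights} and Cauchy--Schwarz,
\[
\frac1n\sum_i\zeta_iW_i\phi(Y_i)=\Op(r),\qquad \frac1n\sum_i\zeta_iW_i=1+\Op(r).
\]
So $\hat\phi_\gamma=\Op(r)$, and it differs from the first of these sums by $\op(r)$.

By Proposition~\ref{prop:cons}, $\ip{\dot s_{\theta_\gamma}}{m_\gamma}=0$ for large $\gamma$. With probability tending to one, Taylor expansion of the first-order condition for $\hat\theta_\gamma$ gives
\[
0=\ip{\dot s_{\hat\theta_\gamma}}{\tilde T^{1/2}}
=\ip{\dot s_{\theta_\gamma}}{\tilde T^{1/2}-m_\gamma}-(\A+\op(1))(\hat\theta_\gamma-\theta_\gamma).
\]
Proposition~\ref{prop:lin} applies to the coordinates of $\dot s_{\theta_\gamma}$ by \ref{A:model}. This proves \eqref{eq:main}, and the equivalence of the limit laws follows from Slutsky's lemma.

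In the same way, $0=\ip{\dot s_{\theta_0}}{m_\gamma}-(\A+o(1))(\theta_\gamma-\theta_0)$, which gives the criterion for centering at $\theta_0$. Finally, $\E T^\circ=g_h$, so where $g_h>0$,
\[
0\le\sqrt{g_h}-m_\gamma=\frac{\E(\sqrt{T^\circ}-\sqrt{g_h})^2}{2\sqrt{g_h}}
\le\frac{\Var\,T^\circ}{2g_h^{3/2}}\le\frac{\|K\|_\infty\bar v}{2nh^d\sqrt{g_h}} .
\]
Together with $0\le m_\gamma\le\sqrt{g_h}$, this proves \eqref{eq:bias}. \qed

\subsection{Proof of Corollary~\ref{cor:pps}}\label{app:pps}

Sums here run over the population, and $\bar Z=N^{-1}\sum Z_i$.

\paragraph*{Part (i).}
Assumption~\ref{A:super} holds with $\mathscr D_\gamma$ generated by the size measures and the selection. The law $\nu$ has the same null sets as the law of $Z$. By \eqref{eq:certainty}, $N\,\Pr(\alpha_\gamma Z>1-\varepsilon)\to0$, so $\max_i\alpha_\gamma Z_i\le1-\varepsilon$ with probability tending to one.

Let $a\in L^2(\nu)$. The average $N^{-1}\sum Z_ia(Z_i)\1\{\alpha_\gamma Z_i\le1\}$ has variance at most $Pa^2/n$. By Cauchy--Schwarz and \eqref{eq:certainty}, its mean is $Pa+o(n^{-1/2})$. Hence $N^{-1}\sum Z_ia(Z_i)=Pa+\Op(n^{-1/2})$. In particular $\bar Z=1+\Op(n^{-1/2})$, and $\pi_i=\alpha_\gamma Z_i/\bar Z$ for all $i$ with probability tending to one.

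On that event and given the size measures, $P_\gamma a$ has mean $(N\bar Z)^{-1}\sum Z_ia(Z_i)$ and variance at most $(D_\gamma/n)(N\bar Z)^{-1}\sum Z_ia(Z_i)^2$. This proves the $L^2$ part of \ref{A:design}. The $L^1$ part follows from the formula for the mean, applied to $|a|$. For a fixed-size design with $\pi_{ij}\le\pi_i\pi_j$, the Sen--Yates--Grundy formula gives
\[
\Var\Big(\sum\delta_ia_i\Big)=\sum_{i<j}(\pi_i\pi_j-\pi_{ij})(a_i-a_j)^2\le2\sum\pi_i(1-\pi_i)a_i^2 .
\]

\paragraph*{Part (ii): the expansion.}
First consider Poisson sampling with probabilities $\pi_i^0=\min(1,\alpha_\gamma Z_i)$. The sample size is binomial with mean $n+o(1)$. Given the sampled labels, the pairs $(Y_i,Z_i)$ are i.i.d., and by \eqref{eq:certainty} their law is within $o(1/n)$ of $P$ in total variation. So the sample is within $o(1)$ in total variation of one that satisfies \ref{A:super}, \ref{A:design} and \ref{A:dep} with a one-point space $\mathcal X$ and $r=n^{-1/2}$. Thus \eqref{eq:main} holds for it, with weights $1/Z_i$.

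Multiplying the weights by a common factor changes neither $\hat\theta_\gamma$ nor $\hat\phi_\gamma$. Moreover, with probability tending to one,
\[
\sum\frac{(\pi_i-\pi_i^0)^2}{\pi_i^0(1-\pi_i^0)}\le\frac{n\bar Z}\varepsilon\Big(\frac1{\bar Z}-1\Big)^2=\Op(1).
\]
Lemma~\ref{lem:contig}, applied given the population, transfers \eqref{eq:main} to Poisson--PPS.

\paragraph*{Part (ii): the limit law.}
Pass to a subsequence with $\alpha_\gamma\to\alpha$. The matrix $\mathbf V=\E[\phi\phi\tr/Z]$ is finite by \eqref{eq:moments}. Write $\phi_i=\phi(Y_i)$. With probability tending to one,
\[
\frac1{\sqrt n}\sum\frac{\delta_i\phi_i}{Z_i}
=\frac1{\sqrt n}\sum\frac{(\delta_i-\pi_i)\phi_i}{Z_i}+\frac{\sqrt{\alpha_\gamma}}{\bar Z\sqrt N}\sum\phi_i .
\]
Given the population, the first term on the right has covariance $(N\bar Z)^{-1}\sum(1-\pi_i)\phi_i\phi_i\tr/Z_i$, which tends to $\mathbf V-\alpha\boldsymbol\Sigma$ in probability. Its Lindeberg sum at level $\eta$ is at most $(N\bar Z)^{-1}\sum\|\phi_i\|^2Z_i^{-1}\1\{\|\phi_i\|>\eta\sqrt nZ_i\}=\op(1)$. The second term depends only on the population and tends in law to $N_p(0,\alpha\boldsymbol\Sigma)$. Conditioning in the characteristic function shows that the sum tends to $N_p(0,\mathbf V)$. Since $n^{-1}\sum\delta_i/Z_i\to1$ in probability, so does $\sqrt n\,\hat\phi_\gamma$. \qed

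\section{Sharpness Proof}\label{app:sharp}

\paragraph*{The model.}
Choose $\eta\in(q-1,1/2)$ and $h=n^{-\sigma}$ with $1/(2-2\eta)<\sigma<1$. Then $nh\to\infty$, and $h^{\eta-1}/\sqrt n$ is a positive power of $n$. Let
\[
s_\theta=\cos\theta\,\1_{[0,1]}+\sin\theta\,\1_{[2,3]},\qquad \theta\in[0,\pi/2],\qquad \theta_0=\pi/4 .
\]
Then \ref{A:model} holds, and $\hat\theta_\gamma=\arctan(I_2/I_1)$ with $I_1=\int_0^1\sqrt T$ and $I_2=\int_2^3\sqrt T$.

With probability $1/2$, let $X$ be an isolated point $*$ and let $Y$ be uniform on $[2,3]$. Otherwise let $X=(U,V)$ be uniform on $(0,1)^2$ and let $Y$ be uniform on $[U,U+V^{1/\eta}]$ modulo one. Then $g=f_{\theta_0}$. For $y\in[0,1]$, $\int g(y\mid x)^q\nu(\mathrm dx)=\frac12\E V^{(1-q)/\eta}<\infty$, and for $y\in[2,3]$ the integral is $1/2$. This proves (i).

\paragraph*{The design.}
Partition $\mathcal X$ into $\{*\}$ and $J^2$ equal squares, where $J=\lceil\log n\rceil$. Let $\Pi$ denote conditional expectation given this partition. The population has two regions of two-person households, and the first member of each household has design variable $X\sim\nu$. In region 1 the second member has $X'=X$. In region 2, $X'$ is redrawn from $\nu$ within the cell of $X$. Outcomes are independent given the design variables. A fair coin selects a region, and the sample consists of a Poisson$(n/2)$ number of independent households from it. Write $\E_j$ for expectation given region $j$.

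For $a\in L^2(P)$ and $\bar a=P[a\mid X]$, the variable $\sqrt n(P_\gamma a-Pa)$ is a centered compound Poisson sum in each region. Its variance is $Pa^2+P\bar a^2$ in region 1 and $Pa^2+P(\Pi\bar a)^2$ in region 2. These have the same limit, because the cells shrink. The squared household totals are uniformly integrable, so Lindeberg's condition holds. This proves (ii). Assumptions \ref{A:kernel}--\ref{A:weights} are now immediate, in each region and for the mixture.

\paragraph*{Concentration within a region.}
The Poincar\'e inequality for a Poisson process $\Phi$ with intensity $\Lambda$ states that $\Var F(\Phi)\le\int\E\{F(\Phi+\delta_\xi)-F(\Phi)\}^2\Lambda(\mathrm d\xi)$ for square-integrable $F$ \citep[Theorem 18.7]{LP}. By the Mecke equation, the right side is the expected sum of squared changes caused by deleting one point. A household contributing $\tau$ to $T$ has $\int\tau=2/n$, so deleting it changes $I_1$ by at most $\{(2/n)\int_0^1\tau/T\}^{1/2}$. Hence $I_1$, and likewise $I_2$, has variance at most $2/n$ in each region. Both tend to $1/\sqrt2$ by \eqref{eq:L1}, whose proof needs only the existence of conditional densities. Thus, in region $j$,
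\begin{equation}\label{eq:regions}
\hat\theta_\gamma=\arctan(\E_jI_2/\E_jI_1)+\Op(n^{-1/2}).
\end{equation}

\paragraph*{Separation of the centers.}
With $\ell$ as in Appendix~\ref{app:clt}, $\E_je^{-tT(y)}=e^{-L_j}$, where
\[
L_1=P\ell-\frac{P\ell^2}{2n}\ \le\ L_2=P\ell-\frac{P(\Pi\ell)^2}{2n}\ \le\ t .
\]
For $y\in[2,3]$ and $h<1$ we have $\Pi\ell=\ell$, so $\E_1I_2=\E_2I_2$. By \eqref{eq:root},
\[
\E_2I_1-\E_1I_1\ge\frac{c_0}{2en}\int_0^1\!\!\int_0^1\{P\ell^2-P(\Pi\ell)^2\}\dx y\;t^{-3/2}\dx t .
\]
Every cell has mass at least $1/(2J^2)$, so $P(\Pi\ell)^2\le2J^2(P\ell)^2\le2J^2t^2$. For $t\le1$ and large $n$, we have $\ell(x)\ge\frac t2\{K_h*g(\cdot\mid x)\}(y)$.

The set of $x=(U,V)$ with $U\in[1/4,1/2]$ and $V\le h^\eta$ has mass $h^\eta/8$. For such $x$, the density $K_h*g(\cdot\mid x)$ is supported in a subinterval of $[0,1]$ of length $3h$. Its square therefore integrates to at least $1/(3h)$. Hence, for some $c>0$,
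\[
\sqrt n\,(\E_2I_1-\E_1I_1)\ge(c\,h^{\eta-1}-CJ^2)/\sqrt n\to\infty .
\]
The distance between the two centers in \eqref{eq:regions}, multiplied by $\sqrt n$, thus tends to infinity. Each region has probability $1/2$, which proves (iii). \qed

\section{Proof of the Bias Correction}\label{app:corr}

\paragraph*{Ideal thinning.}
Let $T^*=k^{-1}\sum_iB_iK_h(\cdot-Y_i)$. Suppose first that the $B_i$ have means $p_i^0=W_i/w_*$. Then $T^*$ is the sum $T$ for the base weights $W_i^*=w_*B_i$. These satisfy \ref{A:kernel}--\ref{A:dep} with $\zeta_i\equiv1$ and the same design variables. Indeed, $g$ and $\kappa$ are unchanged, and $\underline g$ becomes $g/w_*\ge\underline g/w_*$.

The points of positive weight in the new reference sample have intensity $kg$ and equal weights. Hence its function \eqref{eq:center}, which we call $m^*_\gamma$, equals $s_{\theta_0,\gamma}$ when $g=f_{\theta_0}$. Let $b$ be a coordinate of $\dot s_{\theta_0}$ and $\varphi=b/(2\sqrt g)$. Proposition~\ref{prop:lin} and \eqref{eq:L1} give
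\begin{equation}\label{eq:U}
U:=\sqrt n\Big\{\ip b{\sqrt{T^*}-m_\gamma^*}-\frac1k\sum_iB_i\varphi(Y_i)\Big\}=\op(1),\qquad
\|\sqrt{T^*}-\sqrt g\|_2=\op(1).
\end{equation}

\paragraph*{Actual thinning and averaging.}
Let $S=n^{-1}\sum_i\zeta_iW_i=1+\Op(n^{-1/2})$. With probability tending to one, $p_i=p_i^0\zeta_i/S$ for all $i$. Omitting units with $W_i=0$, we then have
\[
\sum_i\frac{(p_i-p_i^0)^2}{p_i^0(1-p_i^0)}\le\frac1{w_*-\bar v}\sum_iW_i(\zeta_i/S-1)^2=\Op(1).
\]
By Lemma~\ref{lem:contig}, applied given the data, \eqref{eq:U} also holds under the actual means $p_i$.

The Efron--Stein inequality and the argument for case (a) of \eqref{eq:unif} give $\Var^*\ip b{\sqrt{T^*}}\le\|b\|_2^2/k$. Also $k^{-2}\sum_ip_i\varphi(Y_i)^2=\Op(1/k)$. So $\Var^*U=\Op(1)$. For the event $E=\{|U|\le\varepsilon\}$,
\[
\Pr^*(E)\,|\E^*U|\le|\E^*[U\1_E]|+|\mathrm{Cov}^*(U,\1_E)|\le\varepsilon+\{\Var^*U\cdot\Pr^*(E^c)\}^{1/2}.
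\]
Hence $\E^*U=\op(1)$. Similarly, $\E^*\|\sqrt{T^*}-\sqrt g\|_2^2\le2$, so \eqref{eq:U} implies $\E^*\|\sqrt{T^*}-\sqrt g\|_2=\op(1)$. We conclude that
\begin{equation}\label{eq:shat}
\ip{\dot s_{\theta_0}}{\hat s_\gamma-m_\gamma^*}=\hat\phi_\gamma+\op(n^{-1/2}),\qquad
\|\hat s_\gamma-\sqrt g\|_2=\op(1).
\end{equation}

\paragraph*{The smoothed model.}
Use Lemma~\ref{lem:poisson} with $\lambda=k$. For $0\le s\in L^2$, let
\[
\mathcal M(s)(y)=c_0\int_0^\infty\Big\{1-\exp\Big(-\int\beta_{y,t}s^2\Big)\Big\}t^{-3/2}\dx t,
\]
so that $s_{\theta,\gamma}=\mathcal M(s_\theta)$. Differentiating the exponential along a segment gives
\begin{equation}\label{eq:segment}
\mathcal M(s')-\mathcal M(s)=\int_0^1\mathcal A_{s+\sigma(s'-s)}(s'-s)\dx\sigma ,
\end{equation}
where the lemma justifies Fubini's theorem. Thus $\mathcal M$ is 2-Lipschitz in $L^2$. By \eqref{eq:L1} for a reference sample with unit weights, $s_{\theta,\gamma}\to s_\theta$ in $L^2$ for each $\theta$. The Lipschitz property makes this uniform on a closed ball around $\theta_0$.

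\paragraph*{Existence and consistency.}
Since $\ip{\dot s_\theta}{s_\theta}=0$, the continuous function $\Psi_\gamma$ converges in probability to $\nabla\Gamma$, uniformly near $\theta_0$. On every small sphere around $\theta_0$ we have $(\theta-\theta_0)\tr\nabla\Gamma(\theta)<0$. By Brouwer's theorem, $\Psi_\gamma$ has a zero inside each such sphere with probability tending to one. As $\hat\theta_\gamma$ is consistent, so is $\tilde\theta_\gamma$.

\paragraph*{The derivative of the smoothed model.}
Let $e\in L^2$ vanish on $\{g=0\}$. We claim that
\begin{equation}\label{eq:Aconv}
\|\mathcal A_se-e\|_2\to0\quad\text{as }\gamma\to\infty\text{ and }\|s-\sqrt g\|_2\to0\text{ jointly},\ s\ge0.
\end{equation}
The function $e$ can be approximated in $L^2$ by $\psi\sqrt g$, with $\psi$ continuous and compactly supported. Also $\|\mathcal A_s\|\le2$ and $\mathcal M(s)\to\sqrt g$. It therefore suffices to show that $\|\mathcal A_s(\psi s)-\psi\mathcal M(s)\|_2\to0$. In the notation of \eqref{eq:mecke}, this difference is
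\[
2\,\E\sum_j\{\psi(\xi_j)-\psi(y)\}d_j+\psi(y)\,\E\Big(2\sum_jd_j-\sqrt S\Big).
\]
As in Lemma~\ref{lem:poisson}, the first term has squared norm at most
\[
4\iint\{\psi(y')-\psi(y)\}^2K_h(y-y')s(y')^2\dx y'\dx y,
\]
which tends to zero by uniform continuity of $\psi$. For the second term, $2d_j\sqrt S=t_j+d_j^2$ and $\sum_jd_j\le\sqrt S$. Hence
\[
0\le2\sum_jd_j-\sqrt S\le\max_jd_j\le\{\|K\|_\infty/(kh^d)\}^{1/2}\to0 .
\]
This proves \eqref{eq:Aconv}.

\paragraph*{Conclusion.}
Let $g=f_{\theta_0}$. By \eqref{eq:segment}, \eqref{eq:Aconv} and the consistency of $\tilde\theta_\gamma$,
\[
\|s_{\tilde\theta_\gamma,\gamma}-s_{\theta_0,\gamma}-\dot s_{\theta_0}\tr(\tilde\theta_\gamma-\theta_0)\|_2=\op(\|\tilde\theta_\gamma-\theta_0\|).
\]
The map $\theta\mapsto\dot s_\theta$ is Lipschitz near $\theta_0$, and $m_\gamma^*=s_{\theta_0,\gamma}$. So \eqref{eq:shat} gives
\[
0=\Psi_\gamma(\tilde\theta_\gamma)=\hat\phi_\gamma-\Big(\int\dot s_{\theta_0}\dot s_{\theta_0}\tr\Big)(\tilde\theta_\gamma-\theta_0)+\op\big(n^{-1/2}+\|\tilde\theta_\gamma-\theta_0\|\big).
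\]
Differentiating $\ip{\dot s_\theta}{s_\theta}=0$ shows that $\int\dot s_{\theta_0}\dot s_{\theta_0}\tr=\A=\mathbf I/4$. Since $\phi=u/4$ and $\hat\phi_\gamma=\Op(n^{-1/2})$, Theorem~\ref{thm:corr} follows. \qed

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Basu and Lindsay(1994)]{BL}
A.~Basu and B.~G. Lindsay. Minimum disparity estimation for continuous models: efficiency, distributions and robustness. \emph{Ann. Inst. Statist. Math.}, 46:683--705, 1994.

\bibitem[Beran(1977)]{Beran}
R.~Beran. Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.}, 5:445--463, 1977.

\bibitem[Boistard et~al.(2017)]{BLR}
H.~Boistard, H.~P. Lopuha\"a and A.~Ruiz-Gazen. Functional central limit theorems for single-stage sampling designs. \emph{Ann. Statist.}, 45:1728--1758, 2017.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

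\bibitem[Chen(2026)]{Chen}
J.~Chen. Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168, 2026.

\bibitem[Deville and S\"arndal(1992)]{DS}
J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87:376--382, 1992.

\bibitem[Devroye(1991)]{Devroye}
L.~Devroye. Exponential inequalities in nonparametric estimation. In \emph{Nonparametric Functional Estimation and Related Topics}, pages 31--44. Kluwer, 1991.

\bibitem[Han and Wellner(2021)]{HW}
Q.~Han and J.~A. Wellner. Complex sampling designs: uniform limit theorems and applications. \emph{Ann. Statist.}, 49:459--485, 2021. Corrections: arXiv:2612.17738.

\bibitem[Hinkins et~al.(1997)]{HOS}
S.~Hinkins, H.~L. Oh and F.~Scheuren. Inverse sampling design algorithms. \emph{Survey Methodology}, 23:11--21, 1997.

\bibitem[Hooker(2016)]{Hooker}
G.~Hooker. Consistency, efficiency and robustness of conditional disparity methods. \emph{Bernoulli}, 22:857--900, 2016.

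\bibitem[Kepplinger and Vidyashankar(2025)]{KV}
D.~Kepplinger and A.~N. Vidyashankar. Minimum Hellinger distance estimators for complex survey designs. arXiv:2510.14055, 2025.

\bibitem[Last and Penrose(2017)]{LP}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Rao et~al.(2003)]{RSB}
J.~N.~K. Rao, A.~J. Scott and E.~Benhin. Undoing complex survey data structures: some theory and applications of inverse sampling. \emph{Survey Methodology}, 29:107--128, 2003.

\bibitem[Sazonov(1958)]{Sazonov}
V.~V. Sazonov. A remark on characteristic functionals. \emph{Theory Probab. Appl.}, 3:188--192, 1958.

\bibitem[Tamura and Boos(1986)]{TB}
R.~N. Tamura and D.~D. Boos. Minimum Hellinger distance estimation for multivariate location and covariance. \emph{J. Amer. Statist. Assoc.}, 81:223--229, 1986.

\bibitem[Wei et~al.(2026)]{WKV}
S.~Wei, D.~Kepplinger and A.~N. Vidyashankar. Robust estimation of polychoric correlation for complex survey designs using minimum divergence methods. arXiv:2606.26351, 2026.

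\end{thebibliography}

\end{document}
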